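\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{convention}{Convention}[section]

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A one-chord proof of the two-point reduction\\ for distribution-free expectation operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kleer, van Leeuwaarden and Verseveldt showed that certain ratios of expectations can be maximized, for given mean and dispersion, by looking at two-point distributions only. We give a short proof that uses one chord of the dispersion function, Jensen's inequality and the intermediate value theorem. It needs no derivatives and no preliminary study of the feasible two-point distributions, and it also covers mean absolute deviation. We make explicit a sign convention without which the theorem is false. Chords and tangents then give direct proofs of the tight bounds for the conditional expectation, the tail probability and the max-operator.
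\end{abstract}

\section{Introduction}

Suppose that $X$ has mean $\mu$ and variance $\sigma^2>0$. Fix $t<\mu$ and put $v=\mu+\sigma^2/(\mu-t)$. The parabola $k(x)=(x-t)(x-v)$ satisfies $\E k(X)=0$ and is positive to the left of $t$. Hence $\E(k(X)\mid X\ge t)\le0$, and Jensen's inequality yields the bound $\E(X\mid X\ge t)\le v$ of Mallows and Richter \cite{MR}. The two zeros of $k$ support the limiting extremal distribution. Here $k$ is simply $(x-\mu)^2$ minus a chord through the point $(\mu,\sigma^2)$, and this description makes sense for every convex measure of dispersion.

In this paper we apply this observation to the problem
\begin{equation}\label{eq:problem}
\text{maximize}\quad R(X)=\frac{\E\psi_u(X)}{\E\psi_\ell(X)}
\qquad\text{subject to}\quad \E X=\mu,\quad \E\varphi(X)=s.
\end{equation}
The main theorem of Kleer, van Leeuwaarden and Verseveldt \cite[Theorem 2.1]{KLV} gives conditions under which two-point distributions suffice in \eqref{eq:problem}. It covers $\varphi(x)=|x-\mu|^p$ for all $p>1$, and thus allows infinite variance.

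\vspace{.2cm}
\noindent{\bf Moment problems.}
The classical approach to such problems is through duality, which places extremal distributions where two graphs touch \cite{KS,Kem}. Van Eekelen \cite{vE} develops it for conditional expectations, including convex dispersion constraints. With two constraints the general theory leaves three support points, so it does not give the reduction to two. The only proof of that reduction known to us is the one in \cite{KLV}. It is prepared by three propositions, which normalize $\varphi$, differentiate the dispersion of a two-point distribution, and construct the curve of feasible pairs of support points. The variable $X$ is then averaged on either side of a threshold, and the upper support point is moved to restore the dispersion.

\vspace{.2cm}
\noindent{\bf Our argument.}
We keep these last two moves from \cite{KLV} and dispense with all three propositions. The objective and the dispersion constraint are put in the same form: each says that a function, convex on either side of the threshold, has expectation zero. For the objective this is Dinkelbach's linearization \cite{Din}, also used in \cite[Lemma 1]{vE}. For the constraint we subtract a chord from $\varphi$. The required distribution then sits on the two ends of the chord, and its probabilities and dispersion never have to be computed. Averaging across a threshold is itself a standard device; see for instance \cite[Lemma 1]{KC}.

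\vspace{.2cm}
\noindent{\bf Contributions.}
\begin{itemize}
\item We prove the reduction theorem from first principles in three short paragraphs. Strict convexity, differentiability and growth at $-\infty$ of $\varphi$ are not needed, nor is monotonicity of $\psi_u$ and $\psi_\ell$. The same proof gives the companion result for mean absolute deviation \cite[Theorem 2.2]{KLV}.
\item The comparison of ratios in \cite{KLV} tacitly depends on signs. We state a convention for them and show by example that it cannot be omitted.
\item We reprove the three bounds for general dispersion \cite[Theorems 3.1, 3.3 and 3.4]{KLV} without using the reduction. For the max-operator, two tangent lines replace the Lagrange multipliers, second derivatives and boundary cases of the original proof.
\end{itemize}

\noindent{\bf Outline.}
Section~\ref{sec:reduction} proves the reduction theorem. Section~\ref{sec:bounds} treats the three bounds, and Section~\ref{sec:conclusion} concludes.

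\section{The two-point reduction}\label{sec:reduction}

Let $\varphi,\psi_u,\psi_\ell:\R\to\R$. We call $X$ \emph{feasible} if $\E X=\mu$ and $\E\varphi(X)=s$. As in \cite{KLV}, we take $s>\varphi(\mu)$, so that no feasible $X$ is constant. Whenever we write $R(X)$, it is understood that both expectations are finite and the denominator is nonzero.

\begin{assumption}[Objective]\label{ass:psi}
For some $t\in\R$, the function $\psi_u$ is concave and the function $\psi_\ell$ is convex on each of $(-\infty,t)$ and $[t,\infty)$.
\end{assumption}

\begin{assumption}[Dispersion]\label{ass:phi}
The function $\varphi$ is convex, and $\varphi(x)/x\to\infty$ as $x\to\infty$.
\end{assumption}

Both are weaker than the corresponding assumptions in \cite{KLV}. In particular, a convex function has an affine minorant, so the requirement there that $|\varphi(x)/x|\to\infty$ as $|x|\to\infty$ means that $\varphi(x)/|x|\to\infty$.

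\subsection{Two-point distributions and chords}

For $a<\mu<b$ there is exactly one distribution on $\{a,b\}$ with mean $\mu$. Let $X_{a,b}$ have this distribution, and write $g(a,b)=R(X_{a,b})$.

If $L$ is a line through $(\mu,s)$, then every $Y$ with mean $\mu$ has $\E L(Y)=s$. Therefore
\begin{equation}\label{eq:line}
Y\text{ is feasible}\quad\Longleftrightarrow\quad \E\big(\varphi(Y)-L(Y)\big)=0 .
\end{equation}
In particular, $X_{a,b}$ is feasible if $L$ meets the graph of $\varphi$ at $a$ and at $b$.

\subsection{Reduction theorem}

The following is Condition 2.1 of \cite{KLV}.

\begin{condition}\label{cond:main}
For each $a<\mu$, the function $g(a,\cdot)$ is non-decreasing on $(\mu,\infty)$.
\end{condition}

A larger numerator and a smaller denominator give a larger ratio only if the signs are right. This is left implicit in \cite{KLV}.

\begin{convention}[Signs]\label{conv:sign}
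The denominators $\E\psi_\ell(X_{a,b})$ are positive. Moreover, either $R(X)\ge0$ for at least one feasible $X$, or $\psi_\ell$ is affine on each of $(-\infty,t)$ and $[t,\infty)$.
\end{convention}

The theorem is applied in \cite{KLV} with $\psi_\ell=1$ and with $\psi_\ell$ the indicator of $[t,\infty)$ for $t<\mu$. In both cases the convention holds for every $\psi_u$. Section~\ref{sec:signs} shows that the theorem is false if either sentence of the convention is deleted.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:psi} and~\ref{ass:phi}, Condition~\ref{cond:main} and Convention~\ref{conv:sign}, for every feasible $X$ there is a feasible $X_{a,c}$ with $R(X_{a,c})\ge R(X)$. Hence restricting \eqref{eq:problem} to two-point distributions changes neither the supremum nor whether it is attained.
\end{theorem}

\begin{proof}
Put $\lambda=R(X)$. By Convention~\ref{conv:sign} we may assume, replacing $X$ by a better feasible variable if necessary, that $\lambda\ge0$ or that $\psi_\ell$ is affine on either side of $t$. Let $A=\{X<t\}$; if this event has probability $0$ or $1$, let $A=\{X<\mu\}$ instead. Then $0<\P(A)<1$, and on each of $A$ and $A^c$ the variable $X$ stays in one of $(-\infty,t)$ and $[t,\infty)$. The conditional means $a=\E(X\mid A)$ and $b=\E(X\mid A^c)$ satisfy $a<\mu<b$, and we may take $X_{a,b}$ to be $a$ on $A$ and $b$ on $A^c$.

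Let $L$ be the line through $(a,\varphi(a))$ and $(\mu,s)$, and set
\[
h=\lambda\psi_\ell-\psi_u,\qquad k=\varphi-L .
\]
Both functions are convex on either side of $t$, and $\E h(X)=\E k(X)=0$. Jensen's inequality\footnote{No continuity at $t$ is needed: a variable with values in $[t,\infty)$ either has its mean in the interior, where a supporting line exists, or is constant.} on $A$ and on $A^c$ gives
\begin{equation}\label{eq:jensen}
\E h(X_{a,b})\le0,\qquad \E k(X_{a,b})\le 0 .
\end{equation}

The first inequality says that $g(a,b)\ge\lambda$. The second says that $k(b)\le0$, because $k(a)=0$. As $k$ is continuous and $k(x)\to\infty$ for $x\to\infty$, it has a zero $c\ge b$. Then $X_{a,c}$ is feasible by \eqref{eq:line}, and Condition~\ref{cond:main} gives $g(a,c)\ge g(a,b)\ge\lambda$.
\end{proof}

\subsection{Mean absolute deviation}

Now let $\varphi(x)=|x-\mu|$ and $s=d>0$. Here \cite{KLV} imposes both parts of the following condition. For a given $t$ we need only one.

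\begin{condition}\label{cond:mad}
{\rm(i)} For each $a<\mu-d/2$, the function $g(a,\cdot)$ is non-decreasing on $(\mu,\infty)$.
{\rm(ii)} For each $b>\mu+d/2$, the function $g(\cdot,b)$ is non-increasing on $(-\infty,\mu)$.
\end{condition}

\begin{theorem}\label{thm:mad}
Suppose that Assumption~\ref{ass:psi} and Convention~\ref{conv:sign} hold, together with Condition~\ref{cond:mad}{\rm(i)} if $t\le\mu$ and Condition~\ref{cond:mad}{\rm(ii)} if $t>\mu$. Then the conclusion of Theorem~\ref{thm:main} holds for $\varphi(x)=|x-\mu|$, with both support points outside $[\mu-d/2,\mu+d/2]$.
\end{theorem}

\begin{proof}
Write $x^+=\max\{x,0\}$. A feasible $X$ has $\E(\mu-X)^+=\E(X-\mu)^+=d/2$ and $0<\P(X<\mu)<1$, so
\begin{equation}\label{eq:mad}
\E(X\mid X<\mu)<\mu-d/2,\qquad \E(X\mid X\ge\mu)>\mu+d/2 .
\end{equation}
For a two-point variable this is the claim about the support points.

Now follow the proof of Theorem~\ref{thm:main}. If $t\le\mu$, then $a\le\E(X\mid X<\mu)<\mu-d/2$. The slope $d/(\mu-a)-1$ of $L$ is therefore less than $1$. So again $k(x)\to\infty$ as $x\to\infty$, and the proof is unchanged.

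If $t>\mu$, then $b\ge\E(X\mid X\ge\mu)>\mu+d/2$, and we draw $L$ through $(b,\varphi(b))$ and $(\mu,d)$ instead. Its slope exceeds $-1$, so $k(x)\to\infty$ as $x\to-\infty$. Now \eqref{eq:jensen} gives $k(a)\le0$, so $k$ has a zero $c\le a$. Then $X_{c,b}$ is feasible and $g(c,b)\ge g(a,b)\ge\lambda$.
\end{proof}

\subsection{The role of signs}\label{sec:signs}

Take $\mu=s=1$, $\varphi(x)=(x-1)^2$ and
\[
\psi(x)=1+(-x)^++(2-x)^+ .
\]
This function is positive, convex and non-increasing. By convexity,
\[
\E\psi(X_{a,b})=\psi(a)+(\mu-a)\,\frac{\psi(b)-\psi(a)}{b-a}
\]
is non-decreasing in $b$. So the choices $(\psi_u,\psi_\ell)=(-\psi,-1)$ and $(\psi_u,\psi_\ell)=(-1,\psi)$ both satisfy every hypothesis stated in \cite[Theorem 2.1]{KLV}. The first violates only the first sentence of Convention~\ref{conv:sign}, and the second only the second. In both cases \eqref{eq:problem} amounts to maximizing
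\[
\E\psi(X)=2+\E(|Z|-1)^+,\qquad Z=X-1,
\]
where $Z$ has mean $0$ and variance $1$.

If $Z$ takes two values, their absolute values are $r$ and $1/r$ for some $r\ge1$, and the first has probability $1/(1+r^2)$. Then $\E(|Z|-1)^+=(r-1)/(1+r^2)<2/9$, since $2r^2-9r+11>0$. But if $Z$ takes the values $-2,0,2$ with probabilities $\frac18,\frac34,\frac18$, then $\E(|Z|-1)^+=1/4$. Thus the reduction fails in both cases.

\section{Tight bounds}\label{sec:bounds}

In this section $\varphi$ is as in \cite{KLV}: strictly convex, differentiable except possibly at $\mu$, and with $\varphi(x)/|x|\to\infty$ as $|x|\to\infty$. To find extremal distributions we rotate a line around $(\mu,s)$.

\begin{proposition}\label{prop:rotate}
The line through $(\mu,s)$ with slope $m$ meets the graph of $\varphi$ at exactly two points $v_1(m)<\mu<v_2(m)$. The maps $v_1:\R\to(-\infty,\mu)$ and $v_2:\R\to(\mu,\infty)$ are continuous increasing bijections.
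\end{proposition}

\begin{proof}
The line meets the graph at $x$ if and only if $x\ne\mu$ and
\[
m=\frac{\varphi(x)-\varphi(\mu)}{x-\mu}-\frac{s-\varphi(\mu)}{x-\mu}.
\]
On each of $(-\infty,\mu)$ and $(\mu,\infty)$ the right side is continuous and strictly increasing, by convexity and $s>\varphi(\mu)$. It runs from $-\infty$ to $\infty$ on each, because the first fraction diverges at infinity and the second at $\mu$. The maps $v_1,v_2$ are its two inverses.
\end{proof}

\subsection{Conditional expectation and tail bound}

\begin{theorem}\label{thm:tail}
Let $t<\mu$, and let $v>\mu$ be the other point where the line $L$ through $(t,\varphi(t))$ and $(\mu,s)$ meets the graph of $\varphi$. Let $\psi:\R\to\R$ be concave and non-decreasing. Then, over all feasible $X$,
\[
\sup\E(\psi(X)\mid X\ge t)=\psi(v),\qquad \inf\P(X\ge t)=\frac{\mu-t}{v-t}.
\]
Both values are approached by the feasible $X_{v_1,v_2}$ as $v_1\uparrow t$.
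\end{theorem}

\begin{proof}
The convex function $k=\varphi-L$ is positive outside $[t,v]$, and $\E k(X)=0$. With $b=\E(X\mid X\ge t)$ we get $k(b)\le\E(k(X)\mid X\ge t)\le0$, so $b\le v$. It follows that
\[
\E(\psi(X)\mid X\ge t)\le\psi(b)\le\psi(v),\qquad
\mu-t\le\E(X-t)^+\le(v-t)\,\P(X\ge t).
\]
For $X_{v_1,v_2}$ with $v_1<t$, the conditional expectation is $\psi(v_2)$ and the tail probability is $(\mu-v_1)/(v_2-v_1)$. By Proposition~\ref{prop:rotate}, $v_2\to v$ as $v_1\uparrow t$.
\end{proof}

For the variance we have $v=\mu+\sigma^2/(\mu-t)$, which gives the inequalities of Mallows--Richter and Cantelli.

\subsection{Max-operator}

Write $T_v(x)=\varphi(v)+\varphi'(v)(x-v)$ for the tangent at $v\neq\mu$. The next proof is an instance of the classical method of touching majorants \cite{KS,Kem}.

\begin{theorem}\label{thm:max}
For each $t\in\R$ there is exactly one pair $v_1<\mu<v_2$ for which $X_{v_1,v_2}$ is feasible and $T_{v_1}(t)=T_{v_2}(t)$. Its distribution is the unique feasible distribution that maximizes $\E(X-t)^+$.
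\end{theorem}

\begin{proof}
The difference $D(m)=T_{v_1(m)}(t)-T_{v_2(m)}(t)$ is continuous in $m$, because convexity makes $\varphi'$ continuous away from $\mu$. As $m\to\infty$ we have $v_1\uparrow\mu$ and $v_2\to\infty$. Then $T_{v_1}(t)$ stays bounded, while
\[
T_{v_2}(t)=T_{v_2}(t+1)-\varphi'(v_2)\le\varphi(t+1)-\varphi'(v_2)\to-\infty .
\]
So $D(m)\to\infty$, and symmetrically $D(m)\to-\infty$ as $m\to-\infty$. A zero of $D$ gives a pair as required.

For any such pair, $T_{v_2}(x)-T_{v_1}(x)=\gamma(x-t)$ with $\gamma=\varphi'(v_2)-\varphi'(v_1)>0$. By strict convexity,
\[
\varphi(x)\ge\max\{T_{v_1}(x),T_{v_2}(x)\}=T_{v_1}(x)+\gamma(x-t)^+ ,
\]
with equality exactly at $v_1$ and $v_2$. Every feasible $X$ therefore satisfies
\[
\E(X-t)^+\le\frac{s-T_{v_1}(\mu)}{\gamma},
\]
with equality if and only if $X$ is distributed as $X_{v_1,v_2}$. This proves uniqueness of the maximizer, and hence of the pair.
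\end{proof}

Two tangents to a parabola cross midway between their points of contact. For the variance we thus have $v_1+v_2=2t$ and $(\mu-v_1)(v_2-\mu)=\sigma^2$, which gives the support points $t\pm\sqrt{\sigma^2+(t-\mu)^2}$ of Scarf \cite{Scarf}.

\section{Conclusion}\label{sec:conclusion}

The two-point reduction amounts to one construction: start on the graph of $\varphi$ at the lower conditional mean, and follow the line through $(\mu,s)$ until it meets the graph again. Growth of $\varphi$ ensures that it does, convexity puts the meeting point at or beyond the upper conditional mean, and Condition~\ref{cond:main} says that going there loses nothing. With several dispersion constraints, the corresponding chords generally end at different points, so an extension in that direction would need a further idea.

\end{document}
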